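\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\us}{\underline{s}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Minimax estimation of homophily in semiparametric directed networks without a special regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study directed networks in which an edge forms when the sum of an out-degree parameter, an in-degree parameter and a homophily index exceeds a noise with unknown distribution. The covariates are categorical, so that no special regressor exists, and the network may be sparse. For $n$ nodes, average degree $d$ at least a power of $n$, and a noise distribution function of H\"older smoothness $s\ge2$, we prove that the minimax rate for the homophily parameter is
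\[
(nd)^{-1/2}+\big\{d\log(e+n/d^{s-1})\big\}^{-s/2}.
\]
For every $s>1$, the parametric rate is attainable if and only if $n=O(d^{s-1})$. Below this threshold the incidental parameter problem cannot be removed by any estimator. In dense networks, the condition is that the noise density be Lipschitz. The lower bound comes from an aliasing between the link function and the distribution of the degree parameters. The estimator that attains it is consistent even at bounded degrees, and the accompanying estimators of the degree parameters have mean squared error of order $1/d$.
\end{abstract}

\section{Introduction}

Two features appear in almost every social or economic network. Nodes differ in how many edges they send and receive, which is degree heterogeneity, and they connect more readily to nodes that resemble them, which is homophily. The standard way to separate the two is a threshold model with two parameters for each node and a common coefficient $\gamma$ for the pairwise covariates.

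Because the number of degree parameters grows with the network, estimators of $\gamma$ face the incidental parameter problem (Neyman and Scott, 1948). With logistic noise, conditioning eliminates the degree parameters (Graham, 2017; Jochmans, 2018). When the noise distribution is specified, the bias can also be corrected (Dzemski, 2019; Yan et al., 2019; Hughes, 2022; Bonhomme et al., 2024; Yan et al., 2026).

Qu et al.\ (2024) leave the noise distribution unspecified. They estimate the degree parameters together with $\gamma$, and their estimator of $\gamma$ has the parametric rate and no incidental parameter bias. The construction needs a special regressor (Lewbel, 2000), that is, a continuous covariate whose support covers that of the rest of the index and the noise. They leave two cases open: networks in which no covariate can play this role, and sparse networks. The first case is common, since homophily is often measured by whether two nodes share a gender, an office or a profession. Gao (2020) showed that identification survives without a special regressor. This leaves the following question: {\it Can the incidental parameter problem be overcome without a special regressor and without knowing the noise distribution, and if not, how much accuracy is lost?}

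We answer this question for categorical covariates. Let $d$ be the order of the average degree, and let the link function, which is the noise distribution function, have smoothness $s$. The network has about $nd$ edges, so the parametric rate is $(nd)^{-1/2}$. We show that the optimal rate is
\begin{equation}\label{eq:rate}
r_s(n,d)=\frac1{\sqrt{nd}}+\frac{1}{(d\,\ell_s)^{s/2}},\qquad \ell_s=\log\Big(e+\frac n{d^{s-1}}\Big).
\end{equation}
The second term is the part of the incidental parameter bias that no method can remove. It is negligible exactly when $n=O(d^{s-1})$.

Its origin is as follows. The edges of one node locate its degree parameter to within $d^{-1/2}$. Pooling all nodes resolves the distribution of these parameters down to the wavelength $(d\ell_s)^{-1/2}$, and no further. A link of smoothness $s$ may oscillate at this wavelength with amplitude $(d\ell_s)^{-s/2}$. If the densities of the two degree parameters also oscillate there, the product of the three oscillations has a nonzero average that depends on the categories of the two nodes. That average imitates homophily.

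Semiparametric estimators for undirected networks were proposed by Toth (2017) and Candelaria (2020), who use continuous covariates, and by Zeleneev (2026), who matches nodes with similar latent characteristics. Stephan (2024) estimates the degree parameters under an unknown link in a dense network without covariates. Gao (2020) also treats identification in sparse networks, with diverging degrees. We know of no earlier lower bound for this model beyond the parametric one, and of no consistency result for categorical covariates at bounded degrees. The nearest impossibility theorem is that of Chamberlain (2010), which concerns panels with two periods.

Several of our tools come from other problems. Unbiased estimation of polynomials, with moment matching as its dual, is the method of Lepski et al.\ (1999), Cai and Low (2011), Jiao et al.\ (2015) and Wu and Yang (2016). Our first step is a two-way analogue of the local polynomial estimator of Delaigle et al.\ (2009). It leads to an additive model with unknown link, as in Horowitz (2001), and to a stability argument in the spirit of Hyers (1941). The lower bound uses the independence of subgraph densities (Erd\H os et al., 1979) and information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adser\`a, 2020).

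Our contributions are the following.
(1) We prove that \eqref{eq:rate} is a minimax lower bound for every $s>1$ when $d$ is at least a power of $n$.
(2) We construct an estimator that attains \eqref{eq:rate} for $s\ge2$, and for $1<s<2$ unless $d=n^{1-o(1)}$, where a logarithmic gap remains.
(3) We show that this estimator is consistent for all $1\le d\le n$.
(4) We estimate the degree parameters at the rate $d^{-1/2}$ at every level of sparsity.

Section \ref{sec:model} describes the model. Section \ref{sec:est} treats identification and defines the estimators. Section \ref{sec:theory} states the upper and lower bounds, Section \ref{sec:app} draws their consequences, and Section \ref{sec:con} concludes. All proofs are in the Supplementary Material that follows the references.

We use the following notation. Write $[n]=\{1,\dots,n\}$, and let $\mathbb I(\cdot)$ be the indicator. The Euclidean and spectral norms are $\|\cdot\|$, the least singular value is $\sigma_{\min}$, and $\|X\|_r=(\E\|X\|^r)^{1/r}$. The Lebesgue measure of a set $B$ is $|B|$. Positive constants $c,C$ may change from line to line and never depend on $n$, $d$ or the unknown parameters. For $s>1$, put $q=\lceil s\rceil-1$, $\bar s=\max(s,2)$ and $\us=\min(s,2)$. Let $\mathcal D(M)$ be the class of functions $\phi:\mathbb R\to\mathbb R$ with
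\[
|\phi(0)|\le M,\quad \phi'\ge 1/M,\quad \max_{1\le l\le q}|\phi^{(l)}|\le M,\quad |\phi^{(q)}(x)-\phi^{(q)}(y)|\le M|x-y|^{s-q}.
\]
By the chain rule, inverses and compositions of two such functions lie in $\mathcal D(M')$ with $M'=M'(M,s)$.

\section{Semiparametric network formation models}\label{sec:model}

Let $A=(A_{ij})$ be the adjacency matrix of a directed network on $[n]$, with $A_{ii}=0$. For $i\ne j$,
\begin{equation}\label{eq:model}
A_{ij}=\mathbb I(\alpha_i+\beta_j+X_{ij}^\top\gamma-\varepsilon_{ij}>0).
\end{equation}
Here $\alpha_i$ and $\beta_j$ are the degree parameters, and the $\varepsilon_{ij}$ are independent and identically distributed, independently of the degree parameters. Each node has an observed nonrandom type $W_i\in[G]$, which lists its categorical attributes. The covariate is $X_{ij}=x_{W_iW_j}$ for a fixed known array $x_{gh}\in\mathbb R^p$, $p\ge2$. For example, two binary attributes give $G=4$, and $x_{gh}$ may consist of the two indicators of agreement. We write $c_{gh}=x_{gh}^\top\gamma$.

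To allow sparsity, we write the distribution function of $\varepsilon_{ij}$ as $\rho F$ on the range of the index, where $\rho=d/n$ and $1\le d\le n$. Thus, given the degree parameters, the edges are independent with
\begin{equation}\label{eq:prob}
\Pp(A_{ij}=1\mid\alpha,\beta)=\rho F(\alpha_i+\beta_j+c_{W_iW_j}).
\end{equation}
The link $F$ is unknown and may depend on $n$. The factor $\rho$ is taken as known. It only fixes the order of the network density, since the level of $F$ is free within the bounds below. Logistic noise with location $-\log\rho$ is one example.

\section{Identification and estimation}\label{sec:est}

\subsection{Identification of parameters}

Let $Z$ be the $G^2\times p$ matrix with rows $x_{gh}^\top$. Let $D$ be the orthogonal projection of $\mathbb R^{G^2}$ that removes row and column effects from a $G\times G$ array. Fix constants $R>0$ and $M\ge1$, and put $I=[-R,R]$.

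\medskip\noindent{\bf Condition (C1).} Each type has at least $n/M$ nodes, and $Z^\top DZ$ is nonsingular.

\medskip\noindent{\bf Condition (C2).} The parameter $\gamma$ lies in a compact set $\Gamma\subset\{\gamma:\gamma_1=1\}$ with nonempty relative interior, and $|x_{gh}^\top\gamma|<2R$ for all $g,h$ and all $\gamma\in\Gamma$.

\medskip\noindent{\bf Condition (C3).} The pairs $(\alpha_i,\beta_i)$ are independent, with an unknown distribution that depends on $W_i$. Both marginal densities are at most $M$ everywhere and at least $1/M$ on $I$.

\medskip\noindent{\bf Condition (C4).} $F\in\mathcal D(M)$, and $0\le F(\alpha_i+\beta_j+c_{W_iW_j})\le1$ almost surely.

\medskip
Condition (C1) is the rank condition of Qu et al.\ (2024), and $\gamma_1=1$ is their scale normalization. Conditions (C2) and (C3) ensure that some value of the index occurs for every pair of types, so that the types can be compared. The densities need not be continuous, and $\alpha_i$ and $\beta_i$ may be dependent. Only the values of $F$ on the range of the index matter; extending it to $\mathbb R$ is a convenience. Expected degrees are on average of order $d$. We write $\mathcal P$ for the set of distributions allowed by (C1)--(C4).

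Our first result is a quantitative form of identification. Choose $\tau>0$ with $|x_{gh}^\top\gamma|\le2R-8\tau$ on $\Gamma$, and a smooth even probability density $\kappa$ supported in $[-\tau,\tau]$. Define
\begin{equation}\label{eq:chi}
\chi_c(x,y)=\kappa(x)\kappa(y)-\int_0^c z\,\kappa'(x+z/2)\kappa'(y+z/2)\,dz .
\end{equation}
For an array $S\in\mathbb R^{G^2}$ and $\wt\gamma\in\Gamma$, define
\begin{equation}\label{eq:G}
\mathcal G(S,\wt\gamma)=\bar\gamma-(\bar\gamma_1-1)\wt\gamma,\qquad \bar\gamma=(Z^\top DZ)^{-1}Z^\top DS.
\end{equation}

\begin{theorem}\label{thm:id}
Assume (C1) and (C2). Let $\gamma,\wt\gamma\in\Gamma$, $\wt c_{gh}=x_{gh}^\top\wt\gamma$ and $H,\Phi_g,\Psi_h\in\mathcal D(M')$. Suppose that, for all $g,h$,
\[
\Delta_{gh}(x,y)=H(x+y+\wt c_{gh})-\Phi_g(x)-\Psi_h(y)-c_{gh}
\]
satisfies $\|\Delta_{gh}\|_{L^2(I^2)}\le\delta$. Then the following hold.

(i) $\|\wt\gamma-\gamma\|\le C\delta$. There are numbers $\mu,\mu^*$ such that all the functions $\Phi_g(x)-x-\mu$ and $\Psi_h(y)-y-\mu^*$ have norm at most $C\delta$ in $L^2[-R+\tau,R-\tau]$.

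(ii) The array $S^0_{gh}=\iint\chi_{\wt c_{gh}}(x,y)H^{-1}\{\Phi_g(x)+\Psi_h(y)+c_{gh}\}\,dx\,dy$ satisfies
\[
\|\mathcal G(S^0,\wt\gamma)-\gamma\|\le C\delta^{\us}.
\]
\end{theorem}

Part (i) says that two models with close edge probabilities have close parameters. Part (ii) turns an error $\delta$ into an error $\delta^{\us}$ by one projection, without any control of the derivatives of the error.

\subsection{Estimation methods}

Let $m=\lfloor n/(6M)\rfloor$. Choose disjoint sets of $m$ nodes each: two reference sets $\mathcal A,\mathcal A'$ of type 1 and, for $g\in[G]$ and $k=1,2$, a set $\mathcal I_g^k$ of senders and a set $\mathcal J_g^k$ of receivers of type $g$. Define
\[
\varphi_g(x)=\frac1m\sum_{j\in\mathcal A}F(x+\beta_j+c_{g1}),\qquad \psi_h(y)=\frac1m\sum_{i\in\mathcal A}F(\alpha_i+y+c_{1h}).
\]
These functions belong to $\mathcal D(M)$ and map $I$ into $[0,1]$. The numbers $u_i=\varphi_{W_i}(\alpha_i)$ and $v_j=\psi_{W_j}(\beta_j)$ lie in $[0,1]$ and are scaled expected degrees with respect to $\mathcal A$. The probability \eqref{eq:prob} equals $\rho f_{W_iW_j}(u_i,v_j)$, where
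\begin{equation}\label{eq:f}
f_{gh}(u,v)=F\{\varphi_g^{-1}(u)+\psi_h^{-1}(v)+c_{gh}\}.
\end{equation}
The estimator has three steps and one tuning parameter, an odd integer $K$.

\medskip\noindent{\it Step 1: estimating $f_{gh}$.} For $y\in\mathbb R^m$, let $\mathsf e_l(y)=\binom ml^{-1}\sum_{j_1<\dots<j_l}y_{j_1}\cdots y_{j_l}$. For a polynomial $P(z)=\sum_lP_lz^l$, let $T[P](y)=\sum_lP_l\mathsf e_l(y)$. We use the polynomials
\[
\mathcal K(z)=\Big\{\frac{\sin(K\arcsin(z/4))}{Kz/4}\Big\}^{2q+4},\qquad \mathcal K_b(z)=K(Kz)^b\mathcal K(z),\quad 0\le b\le q,
\]
whose degrees are at most $(2q+4)K$. For $i\in\mathcal I_g^k$, $u\in[0,1]$ and $0\le a,b\le q$, set
\[
\pi_{ia}(u)=T[(\cdot-u)^a]\big((A_{ij}/\rho)_{j\in\mathcal A}\big),\qquad
\zeta_{ib}(u)=T[\mathcal K_b(\cdot-u)]\big((A_{ij}/\rho)_{j\in\mathcal A'}\big).
\]
The $\pi_{ia}$ estimate the local polynomial regressors $(u_i-u)^a$, and the vector $\zeta_i=(\zeta_{ib})_b$ is an instrument for them. Define
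\[
\wh\Sigma_g^k(u)=\Big(\frac1m\sum_{i\in\mathcal I_g^k}K^a\pi_{ia}(u)\zeta_{ib}(u)\Big)_{a,b},\qquad w_i(u)=\zeta_i(u)^\top\wh\Sigma_g^k(u)^{-1}e_0,
\]
where $e_0=(1,0,\dots,0)^\top$. We set $w_i(u)=0$ if $\sigma_{\min}\{\wh\Sigma_g^k(u)\}<\sigma_0$. Here $7\sigma_0$ is $2^{-2q-4}M^{-2}$ times the least eigenvalue of the Hilbert matrix of order $q+1$. Define $\wh\Sigma_h^{*k}(v)$ and $w_j^*(v)$ for $j\in\mathcal J_h^k$ in the same way from incoming edges, and put
\[
\wh f_{gh}^k(u,v)=\frac1{m^2\rho}\sum_{i\in\mathcal I_g^k}\sum_{j\in\mathcal J_h^k}w_i(u)w_j^*(v)A_{ij}.
\]

\medskip\noindent{\it Step 2: a pilot fit.} A candidate consists of $\wt\gamma\in\Gamma$ and $\wt F,\wt\varphi_g,\wt\psi_h\in\mathcal D(M)$ with $\wt\varphi_g(I),\wt\psi_h(I)\subset[0,1]$. It defines $\wt f_{gh}$ through \eqref{eq:f}. All candidates satisfy $|\wt f_{gh}|\le M_1$ on $[0,1]^2$ for a known $M_1$. Let $\check f^k_{gh}$ be $\wh f^k_{gh}$ truncated to $[-M_1-1,M_1+1]$. Let
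\[
\wh{\mathcal U}_g=\{u\in[0,1]:\sigma_{\min}\{\wh\Sigma_g^1(u)\}\ge5\sigma_0\},
\]
and define $\wh{\mathcal V}_h$ likewise from $\wh\Sigma_h^{*1}$. The pilot is a candidate that minimizes, to within $n^{-2}$,
\[
\mathcal M=\sum_{g,h}\iint_{\wh{\mathcal U}_g\times\wh{\mathcal V}_h}(\check f^1_{gh}-\wt f_{gh})^2+\sum_g\big|\wt\varphi_g(I)\setminus\wh{\mathcal U}_g\big|+\sum_h\big|\wt\psi_h(I)\setminus\wh{\mathcal V}_h\big|.
\]
It can be chosen measurably from a countable dense set of candidates.

\medskip\noindent{\it Step 3: projection.} With tildes denoting the pilot, put
\[
S_{gh}=\iint\chi_{\wt c_{gh}}(x,y)\,\wt F^{-1}\big\{\check f^2_{gh}(\wt\varphi_g(x),\wt\psi_h(y))\big\}\,dx\,dy,\qquad \wh\gamma=\mathcal G(S,\wt\gamma).
\]
The degree parameters are estimated by
\[
\wh\alpha_i=\wt\varphi_{W_i}^{-1}\Big(\frac1{m\rho}\sum_{j\in\mathcal A}A_{ij}\Big),\qquad \wh\beta_j=\wt\psi_{W_j}^{-1}\Big(\frac1{m\rho}\sum_{i\in\mathcal A}A_{ij}\Big).
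\]

\section{Theoretical Results}\label{sec:theory}

Let $K_*$ be the positive solution of
\begin{equation}\label{eq:Kstar}
K_*^{\bar s}\,(1+K_*/d)^{K_*}=\sqrt{nd}.
\end{equation}
Then $K_*\le\sqrt n$, and $K_*\to\infty$ uniformly over $1\le d\le n$. We take $K$ to be the largest odd integer below $c_0K_*$.

\begin{theorem}\label{thm:up}
Let $s>1$ and $\nu\in(0,1)$. There are constants $c_0$ and $C$ such that, for all large $n$ and all $1\le d\le n$,
\[
\sup_{\mathcal P}\Pp\big(\|\wh\gamma-\gamma\|>CK_*^{-s}\big)\le\nu .
\]
Moreover, $K_*^{-s}\le Cr_s(n,d)$ if $s\ge2$, and $K_*^{-s}\le C\{d\log(e+n/d)\}^{-s/2}$ if $1<s<2$. If $d\le\log n$, then also
\[
K_*^{-s}\le C\Big\{\frac{\log(e+d^{-1}\log n)}{\log n}\Big\}^{s}.
\]
\end{theorem}

The next theorem is the main result. The infimum is over all estimators.

\begin{theorem}\label{thm:low}
Let $s>1$, $\vartheta\in(0,1)$ and $M\ge\max(128R,1/R)$. There is $c>0$ such that, for all large $n$ and all $n^\vartheta\le d\le n$,
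\[
\inf_{\wh\gamma}\sup_{\mathcal P}\Pp\big\{\|\wh\gamma-\gamma\|\ge c\,r_s(n,d)\big\}\ge1/3 .
\]
\end{theorem}

\begin{remark}\rm
The bound holds for every covariate array allowed by (C1) and (C2). In each of the two testing problems used to prove it, both hypotheses have the same distribution of degree parameters. Revealing that distribution would therefore not improve the worst-case rate.
\end{remark}

For $\nu\in(0,1/3)$, define the minimax error
\[
\mathcal R(n,d)=\inf\Big\{t>0:\ \inf_{\wh\gamma}\sup_{\mathcal P}\Pp(\|\wh\gamma-\gamma\|>t)\le\nu\Big\}.
\]
Whenever $\mathcal R$ appears, we assume $M\ge\max(128R,1/R)$.

\begin{corollary}\label{cor:rate}
Fix $\vartheta>0$. If $s\ge2$ and $n^\vartheta\le d\le n$, or if $1<s<2$ and $n^\vartheta\le d\le n^{1-\vartheta}$, then $\mathcal R(n,d)\asymp r_s(n,d)$.
\end{corollary}

The degree parameters are identified only up to a common shift. Their rate is not affected by the second term of \eqref{eq:rate}.

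\begin{theorem}\label{thm:deg}
In the setting of Theorem \ref{thm:up}, fix $R'<R$. Uniformly over $\mathcal P$, with probability at least $1-\nu$,
\[
\min_{\mu\in\mathbb R}\frac1n\sum_{i:\,|\alpha_i|\le R'}(\wh\alpha_i-\alpha_i-\mu)^2\le\frac Cd .
\]
The same holds for the $\wh\beta_j$.
\end{theorem}

Here $1/d$ is the order of the inverse Fisher information for $\alpha_i$ when $F$ is a known smooth link, such as the logistic, and all other parameters are given.

\begin{remark}\rm
The proofs of Theorems \ref{thm:up} and \ref{thm:deg} condition on the degree parameters and use them only through the event $\mathcal E$ of Section \ref{sec:B}. They therefore also cover nonrandom degree parameters that satisfy $\mathcal E$.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{When the incidental parameter problem can be removed}

\begin{corollary}\label{cor:thr}
Let $s>1$, and let $d=d_n\in[1,n]$ be any sequence. Then $\mathcal R(n,d)=O\{(nd)^{-1/2}\}$ if and only if $n=O(d^{s-1})$.
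\end{corollary}

In a dense network, the rate $N^{-1/2}$ with $N=n(n-1)$ is thus attainable if and only if $s\ge2$. The theorems of Qu et al.\ (2024) assume no smoothness of the noise distribution. Corollary \ref{cor:thr} shows that this freedom is lost with the special regressor, and that a Lipschitz noise density is what replaces it. Sparser networks need smoother links. The parametric rate requires an average degree of order $n^{1/2}$ when $s=3$, and $n^{1/4}$ when $s=5$.

\subsection{Sparse networks}

\begin{corollary}\label{cor:exp}
Let $s>1$. If $\log d/\log n\to\vartheta\in[0,1]$, then
\[
\mathcal R(n,d)=n^{-\min(1+\vartheta,\,s\vartheta)/2+o(1)}.
\]
If $d$ is bounded, then $\mathcal R(n,d)=O\{(\log\log n/\log n)^s\}$.
\end{corollary}

At bounded degrees each node has too few edges to estimate its own parameters. Homophily can still be estimated consistently, although at no polynomial rate.

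\section{Conclusions}\label{sec:con}

We found the minimax rate for homophily in a directed network with categorical covariates and an unknown link, and the exact density at which the incidental parameter problem becomes removable.

Some questions remain. Our bounds identify the exponent of $n$ in all cases, but not the lower-order factors when $d=n^{o(1)}$. They also differ by at most $(\log n)^{s/2}$ when $s<2$ and $d=n^{1-o(1)}$. The estimator uses the smoothness and the constants of the model, and its pilot step is not convex, so an adaptive and fast version is desirable. Finally, the lower bound uses the finiteness of the covariate values. We do not know the rate for a continuous covariate whose support is too small for it to be a special regressor.

\section*{References}
{\small
\begin{description}\itemsep=-2pt
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. {\it Ann. Appl. Probab.} 30, 1066--1090.
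\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39, 1012--1041.
\item Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. {\it Econometrica} 78, 159--168.
\item Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. {\it J. Amer. Statist. Assoc.} 104, 348--359.
\item Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. {\it Rev. Econ. Stat.} 101, 763--776.
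\item Erd\H os, P., Lov\'asz, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In {\it Graph Theory and Related Topics}, 165--172. Academic Press.
\item Gao, W. Y. (2020). Nonparametric identification in index models of link formation. {\it J. Econometrics} 215, 399--413.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. {\it Econometrica} 85, 1033--1063.
\item Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. {\it Econometrica} 69, 499--513.
\item Hughes, D. W. (2022). A jackknife bias correction for nonlinear network data models with fixed effects. arXiv:2203.15603.
\item Hyers, D. H. (1941). On the stability of the linear functional equation. {\it Proc. Natl. Acad. Sci.} 27, 222--224.
\item Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. {\it IEEE Trans. Inform. Theory} 61, 2835--2885.
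\item Jochmans, K. (2018). Semiparametric analysis of network formation. {\it J. Bus. Econom. Statist.} 36, 705--713.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.
\item Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. {\it J. Econometrics} 97, 145--177.
\item Lov\'asz, L. (2012). {\it Large Networks and Graph Limits}. American Mathematical Society.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} 16, 1--32.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. {\it Math. Stat. Learn.}; arXiv:1806.04195.
\item Qu, L., Chen, L., Yan, T. and Chen, Y. (2024). Inference in semiparametric formation models for directed networks. arXiv:2405.19637.
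\item Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. {\it Theory Probab. Appl.} 45.
\item Stephan, L. S. (2024). Semiparametric estimation of individual coefficients in a dyadic link formation model lacking observable characteristics. arXiv:2408.04552.
\item Strang, G. and Fix, G. (1973). A Fourier analysis of the finite element variational method. In {\it Constructive Aspects of Functional Analysis}.
\item Toth, P. (2017). Semiparametric estimation in network formation models with homophily and degree heterogeneity. Working paper.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} 62, 3702--3720.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} 48, 1981--2007.
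\item Yan, T., Jiang, B., Fienberg, S. E. and Leng, C. (2019). Statistical inference in a directed network model with covariates. {\it J. Amer. Statist. Assoc.} 114, 857--868.
\item Yan, Z., Li, J. and Zhang, Y. (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.
\item Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
\end{description}}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section \ref{sec:A} proves Theorem \ref{thm:id}. Section \ref{sec:B} proves Theorems \ref{thm:up} and \ref{thm:deg}. Section \ref{sec:C} proves Theorem \ref{thm:low}, and Section \ref{sec:D} proves the corollaries. Throughout, $n$ is large.

\section{Proof of Theorem 1}\label{sec:A}

All quantities in the statement are bounded, so we may assume that $\delta$ is small. Write $I_j=[-R+j\tau,R-j\tau]$.

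\begin{proof}[Proof of part (i)]
Fix $(g,h)$, and let $\bar H(x)=\iint H(x+x'+y'+\wt c_{gh})\kappa(x')\kappa(y')\,dx'dy'$. Since $\int\kappa'=0$, for $x\in I_1$,
\[
\bar H''(x)=\iint\Delta_{gh}(x+x',y')\kappa'(x')\kappa'(y')\,dx'dy'=O(\delta).
\]
So $\bar H$ is within $C\delta$ of an affine function on $I_1$. Integrating $\Delta_{gh}$ against $\kappa*\kappa$ in either variable shows that $\Phi_g-\bar H$ and $\Psi_h-\bar H$ are each within $C\delta$ of a constant in $L^2(I)$. Hence $\Phi_g$ and $\Psi_h$ are close to affine functions with a common slope. Comparing pairs that share $g$ or $h$, we find one slope $\lambda$ and numbers $\mu_g,\mu_h^*$ with
\[
\|\Phi_g(x)-\lambda x-\mu_g\|_{L^2(I_1)}+\|\Psi_h(y)-\lambda y-\mu_h^*\|_{L^2(I_1)}\le C\delta\quad\text{for all }g,h.
\]

Substitute this in $\Delta_{gh}$. The image of Lebesgue measure on $I_1^2$ under $(x,y)\mapsto x+y+\wt c_{gh}$ has density at least $2\tau$ on $T_{gh}=\wt c_{gh}+I_2+I_2$. Therefore
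\[
\|H(t)-\lambda t-\mu_{gh}\|_{L^2(T_{gh})}\le C\delta,\qquad \mu_{gh}=\mu_g+\mu_h^*+c_{gh}-\lambda\wt c_{gh}.
\]
Every $T_{gh}$ contains $[-4\tau,4\tau]$, so the $\mu_{gh}$ differ from each other by $O(\delta)$. Applying $D$ and (C1) gives $\gamma-\lambda\wt\gamma=O(\delta)$. The first coordinate gives $\lambda=1+O(\delta)$, and hence $\gamma-\wt\gamma=O(\delta)$. It follows that the sums $\mu_g+\mu_h^*$ differ from each other by $O(\delta)$. This proves (i) with $\mu=\mu_1$ and $\mu^*=\mu_1^*$. It also gives
\begin{equation}\label{eq:H}
\|H(t)-t-\mu-\mu^*\|_{L^2(T_{gh})}\le C\delta .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of part (ii)]
We first record two properties of \eqref{eq:chi}. Both marginals of $\chi_c$ equal $\kappa$. Also, for continuous $\xi$ and $\bar\xi=\xi*\kappa*\kappa$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\iint\chi_c(x,y)\xi(x+y+c)\,dx\,dy=\bar\xi(c)-\int_0^cz\,\bar\xi''(c-z)\,dz=\bar\xi(0)+c\,\bar\xi'(0).
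\end{equation}

Take $\xi(t)=H^{-1}(t+\mu+\mu^*)-t$, which does not depend on $(g,h)$. By \eqref{eq:H}, $\|\xi\|_{L^2(T_{gh})}\le C\delta$. Fix $(g,h)$, and write $\chi=\chi_{\wt c_{gh}}$, which is supported in $I_3^2$. Put
\[
t=x+y+\wt c_{gh},\quad \eta_1(x)=\Phi_g(x)-x-\mu,\quad\eta_2(y)=\Psi_h(y)-y-\mu^*+c_{gh}-\wt c_{gh}.
\]
The functions $\eta_1,\eta_2$ are Lipschitz with $L^2(I_1)$ norms $O(\delta)$, so they are bounded by $\tau/2$ on $I_1$. Thus all arguments of $\xi$ in the next two paragraphs lie in $T_{gh}$. With $t'=t+\eta_1(x)+\eta_2(y)$, we have $S^0_{gh}=\iint\chi\,\{t'+\xi(t')\}$.

We show that $\xi(t')$ may be replaced by $\xi(t)$. For fixed $y$, substitute $z=\Phi_g(x)-\mu$, and let $k_y(z)=\chi(x,y)/\Phi_g'(x)$. This function is H\"older of order $\us-1$, uniformly in $y$. Hence
\[
\Big|\int\chi\,\{\xi(t')-\xi(t+\eta_1)\}\,dx\Big|=\Big|\int\{k_y(z-\eta_2(y))-k_y(z)\}\xi(z+y+\wt c_{gh})\,dz\Big|\le C|\eta_2(y)|^{\us-1}\delta .
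\]
For fixed $x$, a shift of $y$ gives $|\int\chi\,\{\xi(t+\eta_1)-\xi(t)\}\,dy|\le C|\eta_1(x)|\delta$. Integrating the two bounds shows that $\iint\chi\,\{\xi(t')-\xi(t)\}=O(\delta^{\us})$.

By the marginal property and \eqref{eq:taylor},
\[
S^0_{gh}=\int\kappa\Phi_g+\int\kappa\Psi_h-\mu-\mu^*+\bar\xi(0)+x_{gh}^\top\{\gamma+\bar\xi'(0)\wt\gamma\}+O(\delta^{\us}).
\]
The projection $D$ removes the first five terms. So $\bar\gamma=\gamma+\bar\xi'(0)\wt\gamma+O(\delta^{\us})$ in \eqref{eq:G}, and $\bar\gamma_1-1=\bar\xi'(0)+O(\delta^{\us})$. This completes the proof.
\end{proof}

\section{Proofs of the upper bounds}\label{sec:B}

Consider the sets $\mathcal A,\mathcal A',\mathcal I_g^k,\mathcal J_g^k$ and the $G$ sets of all nodes of one type. Let $\mathcal E$ be the event that all degree parameters lie in their supports and that, in each of these sets, the empirical distribution functions of the $\alpha_i$ and of the $\beta_i$ are uniformly within $Cn^{-1/2}$ of the true ones. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\Pp(\mathcal E)\ge1-\nu/4$ for large $C$. In this section we condition on degree parameters that satisfy $\mathcal E$. Integration by parts shows that, for a function of bounded variation, each empirical mean differs from the true mean by at most $Cn^{-1/2}$ times the total variation.

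Put
\[
\Lambda=(1+K/d)^K,\qquad \delta=K^{1-\bar s},\qquad \la z\ra=1+K|z|.
\]
We write $a\preceq b$ for $a\le C\Lambda^Cb$. Constants do not depend on $c_0$ until we pass from $K$ to $K_*$. By \eqref{eq:Kstar}, $\Lambda\le(\sqrt{nd}\,K_*^{-\bar s})^{c_0}\le n^{c_0}$ and $K\le c_0\sqrt n$. We use $\preceq$ finitely many times, so for small $c_0$,
\begin{equation}\label{eq:absorb}
a\preceq(nd)^{-1/2}\ \Rightarrow\ a\le CK^{-\bar s},\qquad a\preceq\sqrt{K/n}\ \Rightarrow\ a\le C.
\end{equation}
We also use $n^{-1}\le K^{-s}\le\delta$ and $\delta^{\us}\le K^{-s}$, and the Marcinkiewicz--Zygmund bound $\|\sum_iX_i\|_8\le C(\sum_i\|X_i\|_8^2)^{1/2}$ for independent centered $X_i$.

\subsection{Proofs for Theorem 2}

We state three lemmas before proving the theorem.

\begin{lemma}\label{lem:poly}
Let $\rho y_1,\dots,\rho y_m$ be independent Bernoulli variables with $\E y_j\in[0,1]$. Put $\bar u=m^{-1}\sum_j\E y_j$. For $u\in[0,1]$ and $0\le a,b\le q$, let $z=\bar u-u$, $\pi_a=T[(\cdot-u)^a](y)$ and $\zeta_b=T[\mathcal K_b(\cdot-u)](y)$. Then
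\begin{align*}
|\E\zeta_b-\mathcal K_b(z)|&\le C(K^2/n)K\la z\ra^{-q-4},& \|\zeta_b\|_8&\preceq K\la z\ra^{-q-4},\\
|K^a\E\pi_a-(Kz)^a|&\le C(K^2/n)\la z\ra^q,& \|K^a\pi_a\|_8&\preceq\la z\ra^q,\\
|\E\pi_a-z^a|&\le C/n,& \|\pi_a-\E\pi_a\|_8&\le Cd^{-1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\wt y_j=y_j-\bar u$ and $E_l=\mathsf e_l(\wt y)$. The binomial theorem gives
\begin{equation}\label{eq:expand}
T[P](y)=\sum_{l\ge0}P^{(l)}(\bar u)E_l/l!,
\end{equation}
with $E_0=1$ and $\E E_1=0$. We claim that, for $l\ge1$,
\begin{equation}\label{eq:El}
|\E E_l|\le(el/m)^{l/2},\qquad \|E_l\|_8\le\big\{C\max(\sqrt{l/d},\,l/d)\big\}^l .
\end{equation}
Bounds of the first kind appear in Roos (2000). The variable $\binom mlE_l$ is the coefficient of $w^l$ in $\prod_j(1+w\wt y_j)$, and $\binom ml\ge(m/l)^l$. Since $\sum_j\E\wt y_j=0$ and $|\E\wt y_j|\le1$, we have $|\prod_j(1+w\E\wt y_j)|\le e^{m|w|^2/2}$. Cauchy's formula on $|w|=\sqrt{l/m}$ gives the first bound. For $|w|\le\rho$ we have $|w\wt y_j|\le1$, so
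\[
\E|1+w\wt y_j|^8\le1+8\,\mathrm{Re}(w)\E\wt y_j+C|w|^2/\rho .
\]
Hence $\|\prod_j(1+w\wt y_j)\|_8\le\exp(Cm|w|^2/\rho)$. Cauchy's formula on $|w|=\rho\min(1,\sqrt{l/d})$ and Minkowski's inequality give the second bound, because $m\rho\asymp d$.

The four claims on $\pi_a=\sum_l\binom alz^{a-l}E_l$ follow from \eqref{eq:El}, $K\le\sqrt n$ and $K^2/d\le\Lambda$.

For complex $w$ with $|w|\le2$, we have $|\mathrm{Im}\arcsin(w/4)|\le|\mathrm{Im}\,w|$. Together with $|\sin w|\le\min(1,|w|)e^{|\mathrm{Im}\,w|}$, this gives $|\mathcal K_b(w)|\le CKe^{(2q+4)K|\mathrm{Im}\,w|}\la w\ra^{-q-4}$. Cauchy's formula on the circle of radius $l/\{(2q+4)K\}$ about a real $z\in[-1,1]$ yields
\begin{equation}\label{eq:Kder}
|\mathcal K_b^{(l)}(z)|/l!\le C(CK/l)^l\,K\la z\ra^{-q-4},\qquad 0\le l\le(2q+4)K,
\end{equation}
where the factor $(CK/l)^l$ is one for $l=0$. Insert this in \eqref{eq:expand}. The bound on the mean follows from $\sum_{l\ge2}(CK/\sqrt{lm})^l\le CK^2/n$.

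For the norm, we need
\[
\sum_{1\le l\le(2q+4)K}\{C\max(K/\sqrt{ld},\,K/d)\}^l\preceq1.
\]
If $K\le d$, the $l$th term is at most $(CK^2/d)^{l/2}/\sqrt{l!}$. The sum is then at most $Ce^{CK^2/d}$, while $\Lambda\ge e^{K^2/(2d)}$. If $K>d$, then $\Lambda\ge2^K$. Since $(K/l)^l\le e^K$, each of the at most $CK$ terms is bounded by $e^K(CK/d)^{(2q+4)K}\le\Lambda^C$. This completes the proof.
\end{proof}

Let $\Sigma_g(u)$ be the matrix with entries $\int\{K(z-u)\}^a\mathcal K_b(z-u)\,dP_g(z)$. Here $P_g$ is the image under the fixed map $\varphi_g$ of the distribution of $\alpha_i$ for type $g$. Put
\[
\mathcal U_g=\{u\in[0,1]:\sigma_{\min}\{\Sigma_g(u)\}\ge3\sigma_0\},
\]
and define $\mathcal V_h$ likewise for receivers. The next lemma holds for receivers as well.

\begin{lemma}\label{lem:gram}
We have $\sigma_{\min}\{\Sigma_g(u)\}\ge7\sigma_0$ on $\varphi_g(I)$. For small $c_0$ and all $u\in[0,1]$,
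\[
\|\E\wh\Sigma^k_g-\Sigma_g\|\le\sigma_0,\qquad\|\wh\Sigma_g^k-\E\wh\Sigma_g^k\|_8\preceq\sqrt{K/n},\qquad\Pp(\|\wh\Sigma_g^k-\E\wh\Sigma_g^k\|>\sigma_0)\preceq n^{-2}.
\]
\end{lemma}

\begin{proof}
The matrix $\Sigma_g(u)$ is a Gram matrix of monomials with the nonnegative weight $K\mathcal K(z-u)\,dP_g(z)$. The density of $P_g$ is at most $M^2$, and at least $M^{-2}$ on $\varphi_g(I)$. For $u\in\varphi_g(I)$, this interval contains an interval of length $1/K$ with endpoint $u$, on which $\mathcal K(z-u)\ge2^{-2q-4}$. This gives the first claim.

The function $K\la z-u\ra^{-2}$ has total variation at most $2K$. So on $\mathcal E$,
\begin{equation}\label{eq:mass}
\frac1m\sum_{i\in\mathcal I_g^k}K\la u_i-u\ra^{-2}\le C .
\end{equation}
Let $u_i'$ be defined as $u_i$, with $\mathcal A'$ in place of $\mathcal A$. On $\mathcal E$ we have $|u_i'-u_i|\le Cn^{-1/2}$, so $\la u_i'-u\ra\asymp\la u_i-u\ra$. The variables $\pi_{ia}$ and $\zeta_{ib}$ are independent. Lemma \ref{lem:poly} and \eqref{eq:Kder} thus give
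\[
\E(K^a\pi_{ia}\zeta_{ib})=\{K(u_i-u)\}^a\mathcal K_b(u_i-u)+O\big(K^2n^{-1/2}\la u_i-u\ra^{-4}\big).
\]
The function $(Kz)^a\mathcal K_b(z)$ has total variation $O(K)$ on $[-1,1]$. With \eqref{eq:mass}, we obtain $\|\E\wh\Sigma_g^k-\Sigma_g\|\le CK/\sqrt n\le Cc_0$.

The summands of $\wh\Sigma^k_g$ are independent, with $8$-norms $\preceq K\la u_i-u\ra^{-4}$. The Marcinkiewicz--Zygmund bound and \eqref{eq:mass} give the moment bound. Markov's inequality and $(K/n)^4\le n^{-2}$ give the last claim.
\end{proof}

\begin{lemma}\label{lem:fhat}
For $(u,v)\in\mathcal U_g\times\mathcal V_h$, we have $\|\wh f^k_{gh}(u,v)-f_{gh}(u,v)\|_2\le C\delta$. For every nonrandom function $\Omega$ with $|\Omega|\le1$,
\[
\E\Big|\iint_{\mathcal U_g\times\mathcal V_h}\Omega\,(\wh f^k_{gh}-f_{gh})\Big|\le CK^{-s}.
\]
\end{lemma}

\begin{proof}
We drop $g,h,k$, and mark receiver quantities by a star. The sender weights, the receiver weights and the edges from $\mathcal I$ to $\mathcal J$ are independent. For $a+b\le q$, let $\theta_{ab}=\partial_u^a\partial_v^bf(u,v)/(a!\,b!)$. These are bounded. Put
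\[
r_{ij}=f(u_i,v_j)-\sum_{a+b\le q}\theta_{ab}\,\E\pi_{ia}\,\E\pi^*_{jb},\qquad N_a=\mathbb I(a=0)-\frac1m\sum_iw_i\,\E\pi_{ia}.
\]
Taylor's formula and Lemma \ref{lem:poly} give $|r_{ij}|\le CK^{-s}\la u_i-u\ra^{q+1}\la v_j-v\ra^{q+1}$. We have the identity
\begin{equation}\label{eq:dec}
\wh f-f=B_1+B_2-\sum_a\theta_{a0}N_a-\sum_b\theta_{0b}N_b^*+\sum_{a+b\le q}\theta_{ab}N_aN_b^*,
\end{equation}
where
\[
B_1=\frac1{m^2}\sum_{i,j}w_iw_j^*\{A_{ij}/\rho-f(u_i,v_j)\},\qquad B_2=\frac1{m^2}\sum_{i,j}w_iw_j^*r_{ij}.
\]

Consider $B_1$. Always $|w_i|\le\|\zeta_i\|/\sigma_0$. Hence $m^{-1}\sum_i\E w_i(u)^2\preceq K$ by \eqref{eq:mass}, and $\|\int_0^1|w_i|\,du\|_2\preceq1$. The terms in braces are independent and centered, with variances at most $1/\rho$. Since $m^2\rho\asymp nd$,
\[
\|B_1\|_2\preceq K/\sqrt{nd},\qquad\Big\|\iint\Omega B_1\Big\|_2\preceq1/\sqrt{nd}.
\]

Next, $|B_2|\le\sigma_0^{-2}\|m^{-2}\sum_{i,j}\zeta_i\zeta_j^{*\top}r_{ij}\|$. The second moment of the $(b,b')$ entry of this matrix is at most $CK^{-2s}Q_bQ_{b'}^*$, where
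\[
Q_b=\frac1{m^2}\sum_{i,i'}|\E\zeta_{ib}\zeta_{i'b}|\la u_i-u\ra^{q+1}\la u_{i'}-u\ra^{q+1}.
\]
The terms with $i\ne i'$ contribute at most $C$, by independence, $|\E\zeta_{ib}|\le CK\la u_i-u\ra^{-q-4}$ and \eqref{eq:mass}. Those with $i=i'$ contribute $\preceq K/n$, which is bounded by \eqref{eq:absorb}. Thus $\|B_2\|_2\le CK^{-s}$.

Finally, put $\xi_a=m^{-1}\sum_i\zeta_i(\pi_{ia}-\E\pi_{ia})$. This is centered, and $\|\xi_a\|_8\preceq\sqrt{K/(nd)}$. When the weights are not set to zero, $m^{-1}\sum_iw_i\pi_{ia}=\mathbb I(a=0)$, so that $N_a=\xi_a^\top\wh\Sigma^{-1}e_0$. Otherwise $N_a=\mathbb I(a=0)$ and, as $u\in\mathcal U$, $\|\wh\Sigma-\E\wh\Sigma\|>\sigma_0$. Also $\sigma_{\min}(\E\wh\Sigma)\ge2\sigma_0$. So in both cases
\[
|N_a-\xi_a^\top(\E\wh\Sigma)^{-1}e_0|\le C\|\xi_a\|\,\|\wh\Sigma-\E\wh\Sigma\|+\mathbb I(\|\wh\Sigma-\E\wh\Sigma\|>\sigma_0).
\]
By Lemma \ref{lem:gram}, the $2$-norm of the right side is $\preceq K/(n\sqrt d)+1/n\preceq(nd)^{-1/2}$. Hence $\|N_a\|_2\preceq\sqrt{K/(nd)}$, and $\|N_aN_b^*\|_2\preceq K/(nd)\le(nd)^{-1/2}$. The integral of $\Omega\theta_{a0}\xi_a^\top(\E\wh\Sigma)^{-1}e_0$ is an average of $m$ independent centered variables with $2$-norms
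\[
\preceq d^{-1/2}\int K\la u_i-u\ra^{-q-4}du\preceq d^{-1/2}.
\]
So its $2$-norm is $\preceq(nd)^{-1/2}$. The starred terms are treated in the same way. Both claims now follow from \eqref{eq:dec} and \eqref{eq:absorb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $\mathcal B_g$ be the set of $u\in[0,1]$ at which $\|\wh\Sigma_g^1-\E\wh\Sigma^1_g\|>\sigma_0$. By Lemma \ref{lem:gram} and \eqref{eq:absorb}, $\E|\mathcal B_g|\le C\delta^2$. Outside $\mathcal B_g$,
\[
\varphi_g(I)\subset\wh{\mathcal U}_g\subset\mathcal U_g.
\]
The same holds for receivers. By Lemma \ref{lem:fhat} and Markov's inequality, with probability at least $1-\nu/4$, all the exceptional sets have measure at most $C\delta^2$ and the true parameters have $\mathcal M\le C\delta^2$. We work on this event, which depends only on the edges used for $k=1$.

The pilot then has $\mathcal M\le C\delta^2$ too, so $\wt f_{gh}-f_{gh}$ has norm at most $C\delta$ in $L^2(\wh{\mathcal U}_g\times\wh{\mathcal V}_h)$. The rectangles $\wt\varphi_g(I)\times\wt\psi_h(I)$ and $\varphi_g(I)\times\psi_h(I)$ lie in this set, and in $\mathcal U_g\times\mathcal V_h$, up to measure $C\delta^2$. Since $f$ and $\wt f$ are bounded,
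\begin{equation}\label{eq:pilot}
\|\wt f_{gh}-f_{gh}\|_{L^2}\le C\delta\quad\text{on each of the two rectangles.}
\end{equation}
On the first rectangle, change variables and apply $F^{-1}$. This shows that Theorem \ref{thm:id} applies, with $C\delta$ in place of $\delta$, to
\[
H=F^{-1}\circ\wt F,\qquad \Phi_g=\varphi_g^{-1}\circ\wt\varphi_g,\qquad \Psi_h=\psi_h^{-1}\circ\wt\psi_h.
\]
Its array $S^0$ is the array $S$ of Step 3 with $f_{gh}$ in place of $\check f^2_{gh}$. Hence $\|\mathcal G(S^0,\wt\gamma)-\gamma\|\le C\delta^{\us}\le CK^{-s}$.

It remains to compare $S$ with $S^0$. The derivative of $\wt F^{-1}$ is bounded and H\"older of order $\us-1$, and truncation occurs only if $|\wh f^2-f|\ge1$. Therefore
\[
|\wt F^{-1}(\check f^2)-\wt F^{-1}(f)-(\wt F^{-1})'(f)(\wh f^2-f)|\le C|\wh f^2-f|^{\us}.
\]
Change variables to $(u,v)$ in $S_{gh}-S^0_{gh}$. The region outside $\mathcal U_g\times\mathcal V_h$ contributes $O(\delta^2)$, because the integrand is bounded. On the rest we use the last display. The linear term has a bounded weight determined by the pilot, and $\wh f^2$ is independent of the pilot. By Lemma \ref{lem:fhat}, the conditional expectation of $|S_{gh}-S_{gh}^0|$ given the pilot is at most $C(K^{-s}+\delta^{\us}+\delta^2)\le CK^{-s}$. Markov's inequality and $K\asymp K_*$ prove the first assertion.

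We now evaluate $K_*$. The left side of \eqref{eq:Kstar} is increasing in $K_*$, and $(1+K/d)^K\le e^{K^2/d}$. We claim that
\begin{equation}\label{eq:Klow}
K_*\ge c\min\{(nd)^{1/(2\bar s)},\ (d\ell_{\bar s})^{1/2}\}.
\end{equation}
Let $K'$ be the right side and $x=n/d^{\bar s-1}$. If $x\le1$, then $\ell_{\bar s}\le2$, and $K'^{\bar s}e^{K'^2/d}\le c^{\bar s}e^{2c^2}\sqrt{nd}$. If $x>1$, then
\[
K'^{\bar s}e^{K'^2/d}\le c^{\bar s}d^{\bar s/2}\ell_{\bar s}^{\bar s/2}(e+x)^{c^2}\le d^{\bar s/2}\sqrt x=\sqrt{nd}
\]
for small $c$. This proves \eqref{eq:Klow}, which gives the bound for $s\ge2$. For $s<2$, use in addition $(d\ell_2)^{1/2}\le C(nd)^{1/4}$. If $d\le\log n$, take $K'=\frac14\log n/\log(e+d^{-1}\log n)$. Then $(1+K'/d)^{K'}\le n^{1/4}$ and $K'^{\bar s}\le n^{1/4}$, so $K_*\ge K'$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Use \eqref{eq:pilot} on the second rectangle, and apply Theorem \ref{thm:id}(i) with the roles of the truth and the pilot exchanged and with $\tau\le R-R'$. There is a number $\mu$ such that each Lipschitz function $\eta_g(x)=\wt\varphi_g^{-1}(\varphi_g(x))-x-\mu$ has norm at most $C\delta$ in $L^2[-R',R']$. The function $\eta_g(x)^2\,\mathbb I(|x|\le R')$ then has total variation at most $C\delta$. On $\mathcal E$,
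\[
\frac1n\sum_{i:\,|\alpha_i|\le R'}\eta_{W_i}(\alpha_i)^2\le C(\delta^2+\delta n^{-1/2}).
\]
By \eqref{eq:Klow}, $\delta\le C\max\{(nd)^{-1/4},d^{-1/2}\}\le Cd^{-1/2}$. So this sum is at most $C/d$. Finally,
\[
|\wh\alpha_i-\alpha_i-\mu-\eta_{W_i}(\alpha_i)|\le M\Big|\frac1{m\rho}\sum_{j\in\mathcal A}A_{ij}-u_i\Big|.
\]
The right side has second moment at most $C/d$; for $i\in\mathcal A$, the missing self-loop adds a bias of at most $1/m$. Markov's inequality completes the proof. The argument for $\wh\beta_j$ is symmetric.
\end{proof}

\section{Proof of the lower bound}\label{sec:C}

We construct two links with oscillations of high frequency $\omega$. The oscillating part of an edge probability depends on the phases $U_i=\omega\alpha_i$ and $V_j=\omega\beta_j$ modulo one. Lemma \ref{lem:match} chooses the oscillations so that a change in $\gamma$ leaves all small subgraph densities of this part unchanged. Lemma \ref{lem:dec} shows that the phases may be replaced by variables independent of the degree parameters. Lemma \ref{lem:perc} shows that, after this replacement, only small subgraphs carry information.

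Let $\mathbb T=\mathbb R/\mathbb Z$. A {\it typed graph} is a simple bipartite graph whose vertices are marked as senders or receivers and carry types in $[G]$. Homomorphisms preserve both marks. Let $\mathcal S_k$ be the finite set of connected typed graphs with between one and $k$ edges, up to isomorphism. Given densities $\varrho_g,\varrho_h^*$ on $\mathbb T$ and functions $\mathcal H=(\mathcal H_{gh})$ on $\mathbb T^2$, put
\[
t(S,\mathcal H)=\E\prod_{(i,j)\in E(S)}\mathcal H_{W_iW_j}(U_i,V_j),
\]
where $U_i\sim\varrho_{W_i}$ and $V_j\sim\varrho^*_{W_j}$ are all independent.

\begin{lemma}\label{lem:match}
For every $k$ there are densities $\varrho_g,\varrho_h^*$ with values in $[1/2,3/2]$, and constants $\eta,B>0$, with the following property. For all arrays $(b_{gh})$ and $(\upsilon_{gh})$ with entries in $[-\eta,\eta]$, there is a smooth function $w$ on $\mathbb T$ such that
\[
\mathcal H_{gh}(U,V)=b_{gh}+w(U+V+\upsilon_{gh})
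\]
has densities $t(S,\mathcal H)$, $S\in\mathcal S_k$, that do not depend on $(b,\upsilon)$. Moreover, $|\mathcal H_{gh}|\le B$ and $|w^{(l)}|\le B$ for $0\le l\le q+1$.
\end{lemma}

\begin{proof}
Form the disjoint union of all $T\in\mathcal S_k$. By symmetry, it has the same number $n_0$ of senders, and of receivers, of each type. Take $J>Gn_0$. Place the senders at distinct points $a/J^2$ and the receivers at distinct points $b/J$, with integers $1\le a,b<J$. The sums of a sender point and a receiver point are distinct multiples of $J^{-2}$ in $\mathbb T$.

Surround each vertex by an arc of radius $1/(8J^2)$. The sums of a sender arc and a receiver arc are then disjoint closed arcs. Choose a smooth $w_T$ that equals one on the sums given by the edges of $T$, and zero on all other sums. For $y\in\mathbb R^{\mathcal S_k}$, put $w_y=\sum_Ty_Tw_T$.

Let $\wt\varrho_g$ be the uniform density on the arcs of senders of type $g$, and define $\wt\varrho_h^*$ likewise. Put $\varrho_g=1-\iota+\iota\wt\varrho_g$ and $\varrho^*_h=1-\iota+\iota\wt\varrho^*_h$. Consider the smooth map
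\[
(y,b,\upsilon)\mapsto\big(t(S,\mathcal H)\big)_{S\in\mathcal S_k},\qquad w=w_y.
\]
Its Jacobian determinant in $y$ at $(y,b,\upsilon)=(\mathbf 1,0,0)$ is a polynomial in $\iota$. We show that this polynomial is nonzero at $\iota=1$.

Let $v(S)$ and $e(S)$ count vertices and edges. At $\iota=1$ and $b=\upsilon=0$, connectedness of $S$ gives
\[
t(S,\mathcal H)=n_0^{-v(S)}\sum_Ty_T^{e(S)}\hom(S,T).
\]
So the Jacobian is an invertible diagonal matrix times $(\hom(S,T))_{S,T}$. The latter is invertible by a standard argument (Lov\'asz, 2012). Factoring a homomorphism through its image, which again lies in $\mathcal S_k$, gives
\[
\hom(S,T)=\sum_{S'\in\mathcal S_k}\mathrm{sur}(S,S')\,\mathrm{inj}(S',T)/\mathrm{aut}(S'),
\]
where $\mathrm{sur}$ counts homomorphisms that are onto on both vertices and edges. When graphs are ordered by $v+e$, the matrices $\mathrm{sur}$ and $\mathrm{inj}$ are triangular with positive diagonals.

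The polynomial therefore has finitely many roots. Choose $\iota>0$ that is not a root and is so small that the densities lie in $[1/2,3/2]$. By the implicit function theorem, for all small $(b,\upsilon)$ there is $y$ with $\|y-\mathbf1\|\le1$ at which the map takes its value at $(\mathbf1,0,0)$. This completes the proof.
\end{proof}

For an integer $L\ge1$ and $\omega>0$, let $B_L$ be the density of a sum of $L$ independent uniform variables on $[-1/(2\omega),1/(2\omega)]$. For every bounded function $h$ on $\mathbb T$, every $z$, and every polynomial $P$ of degree less than $L$,
\begin{equation}\label{eq:SF}
\int B_L(x-z)P(x)h(\omega x)\,dx=\int B_L(x-z)P(x)\,dx\int_{\mathbb T}h .
\end{equation}
To see this, expand $P$ in monomials of the $L$ uniform variables. Each monomial omits one variable, and integrating over it replaces $h$ by its mean. This is the property of Strang and Fix (1973). In particular, $B_L(x-z)\varrho(\omega x)$ is a probability density whenever $\varrho$ is a density on $\mathbb T$.

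\begin{lemma}\label{lem:dec}
Let $\varrho\le3/2$ be a density on $\mathbb T$, and let $\alpha$ have density $B_L(x-z)\varrho(\omega x)$. Under $\Pp$, let $U=\omega\alpha$ modulo one. Under $\Pp'$, let $U\sim\varrho$ be independent of $\alpha$. Given $(\alpha,U)$, let $A_1,\dots,A_{n-1}$ be independent Bernoulli variables with means
\[
P_j=\rho\{t_j+\lambda(\alpha-z)+\lambda\epsilon h_j(U)\}\in[\rho/4,3\rho/4],
\]
where $t_j$ are constants and $|h_j|\le B$. Put $\varsigma=\sqrt L/\omega$. There is $C_1=C_1(\lambda,B)\ge1$ such that, if $0\le\epsilon\le\varsigma\le(C_1d)^{-1/2}$, the two distributions of $A=(A_j)$ satisfy
\[
\KL(\Pp_A\,\|\,\Pp_A')\le C_1\,d\epsilon^2e^{-L}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:SF}, $P(\alpha)h(U)$ has the same mean under $\Pp$ and $\Pp'$ whenever $P$ has degree less than $L$. Put $Y=|\alpha-z|+\varsigma$. Hoeffding's inequality gives $\E Y^l\le(C\varsigma\sqrt l)^l$ for $l\ge1$.

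We first bound $\Pp'_A$ from below by Jensen's inequality, as in Wu and Yang (2020). Define $Q_j\in[\rho/4,3\rho/4]$ by $\operatorname{logit}Q_j=\E'\operatorname{logit}P_j$. Let $\mathbb Q$ be the product of Bernoulli distributions with these means. On this range the derivative of the logit is of order $1/\rho$, so $|P_j-Q_j|\le C\rho Y$. For every outcome $A$, Jensen's inequality gives
\[
\log\frac{\Pp_A'(A)}{\mathbb Q(A)}\ge\sum_j\E'\Big\{A_j\log\frac{P_j}{Q_j}+(1-A_j)\log\frac{1-P_j}{1-Q_j}\Big\}.
\]
By the choice of $Q_j$, the right side does not depend on $A$. Replacing $A_j$ by $Q_j$ shows that it equals $-\sum_j\E'\KL(Q_j\|P_j)\ge-Cd\varsigma^2\ge-C$.

Hence the divergence is at most $C\sum_A\{\Pp_A(A)-\Pp'_A(A)\}^2/\mathbb Q(A)$. Expanding in the orthonormal basis of products of standardized $A_j$ under $\mathbb Q$, this last sum equals
\begin{equation}\label{eq:parseval}
\sum_{S\subset[n-1]}\ \prod_{j\in S}\frac{1}{Q_j(1-Q_j)}\ \Big\{(\E-\E')\prod_{j\in S}(P_j-Q_j)\Big\}^2 .
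\end{equation}
Write $P_j-Q_j=\rho\{y_j+\lambda\epsilon h_j(U)\}$, where $y_j$ is affine in $\alpha$ and $|y_j|\le CY$. Let $S$ have $l$ elements. The product $\prod_Sy_j$ has the same mean under both measures. The difference $\prod_S(y_j+\lambda\epsilon h_j)-\prod_Sy_j$ is a polynomial in $\alpha$ of degree at most $l-1$, with coefficients that are functions of $U$. So the term of $S$ in \eqref{eq:parseval} vanishes if $l\le L$.

If $l>L$, this difference is at most $\epsilon(CY)^{l-1}$ in absolute value. There are at most $n^l/l!$ such sets. Therefore \eqref{eq:parseval} is at most
\[
\sum_{l>L}\frac{(Cd)^l}{l!}\,\epsilon^2(C\varsigma^2l)^{l-1}\le Cd\epsilon^2\sum_{l>L}(Cd\varsigma^2)^{l-1}\le Cd\epsilon^2e^{-L},
\]
provided that $C_1$ is large. This completes the proof.
\end{proof}

The next lemma applies the erasure comparison of Polyanskiy and Wu (2020, Theorem 3). We include the short argument.

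\begin{lemma}\label{lem:perc}
Suppose that $\mathcal H^0$ and $\mathcal H^1$ are bounded by $B$ and have equal densities $t(S,\cdot)$ for all $S\in\mathcal S_k$. Under hypothesis $\Theta\in\{0,1\}$, let $U_i\sim\varrho_{W_i}$ and $V_j\sim\varrho^*_{W_j}$ be independent. Given these, let $A_{ij}$, $i\neq j$, be independent Bernoulli variables with means
\[
\rho\{t_{ij}+\lambda\epsilon\mathcal H^\Theta_{W_iW_j}(U_i,V_j)\},
\]
where $t_{ij}$ are constants with $t_{ij}\pm\lambda\epsilon B\in[1/4,3/4]$. For small $\epsilon$, the squared total variation distance between the two distributions of $A$ is at most $Cn(d\epsilon^2)^{k+1}$, where $C=C(k,\lambda,B)$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a fair bit. Given $(\Theta,U,V)$, draw independent signs $\xi_{ij}$ with means $\mathcal H^\Theta_{W_iW_j}(U_i,V_j)/B$. Then draw $A_{ij}$ with mean $\rho(t_{ij}+\lambda\epsilon B\xi_{ij})$. This gives the required distribution.

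Write $\MI$ for mutual information. For a single pair and any joint distribution of $(\Theta,\xi_{ij})$, the chi-square bound and Pinsker's inequality give
\[
\MI(\Theta;A_{ij})\le C\rho\epsilon^2\,\E\{\E(\xi_{ij}\mid\Theta)-\E\xi_{ij}\}^2\le p_n\,\MI(\Theta;\xi_{ij}),\qquad p_n=2C\rho\epsilon^2\le1.
\]
Let $\wt\xi_{ij}$ reveal $\xi_{ij}$ with probability $p_n$ and be blank otherwise, independently over pairs. Let $O$ consist of one observation, $A_{i'j'}$ or $\wt\xi_{i'j'}$, for each other pair. Applying the last display conditionally on $O$ gives
\[
\MI(\Theta;A_{ij},O)\le\MI(\Theta;O)+p_n\MI(\Theta;\xi_{ij}\mid O)=\MI(\Theta;\wt\xi_{ij},O).
\]
Replacing the pairs one at a time, we obtain $\MI(\Theta;A)\le\MI(\Theta;\wt\xi)$.

The revealed pairs form a random typed graph on $n$ senders and $n$ receivers, independent of $(\Theta,\xi)$. Suppose that each component has at most $k$ edges. Then the mean of any product of revealed signs is a product of factors $t(S,\mathcal H^\Theta)/B^{e(S)}$ with $S\in\mathcal S_k$. These means determine the distribution of the signs, which is thus the same for both values of $\Theta$. Otherwise the graph contains a connected subgraph with $k+1$ edges and at most $k+2$ vertices. This has probability at most $Cn^{k+2}p_n^{k+1}$. Hence $\MI(\Theta;A)\le Cn(d\epsilon^2)^{k+1}$, and Pinsker's inequality completes the proof.
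\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use Le Cam's bound: if two distributions in $\mathcal P$ are within total variation $1/3$ and their parameters are $2t$ apart, every estimator errs by at least $t$ with probability at least $1/3$ under one of them. Fix $\gamma^\circ$ in the relative interior of $\Gamma$. Let $c^\circ_{gh}=x_{gh}^\top\gamma^\circ$ and $\lambda=1/(64R)$, and let $e_2$ be the second coordinate vector of $\mathbb R^p$.

{\it The first term.} Take $F(t)=1/2+\lambda t$, with all degree parameters independent and uniform on $[-2R,2R]$. Compare $\gamma^\circ$ with $\gamma^\circ+c(nd)^{-1/2}e_2$. Given the degree parameters, the Kullback--Leibler divergence is at most $Cc^2$. For small $c$ this gives the lower bound of order $(nd)^{-1/2}$.

{\it The hypotheses for the second term.} Let $k=\lceil1/\{\vartheta(s-1)\}\rceil$. Take $\varrho_g,\varrho_h^*,\eta,B$ from Lemma \ref{lem:match} and $C_1$ from Lemma \ref{lem:dec}. Put $L=\lceil\ell_s\rceil$ and $\omega_0=(C_1dL)^{1/2}$. By Dirichlet's approximation theorem, there is a positive integer $J\le\lceil2/\eta\rceil^{G^2}$ such that, for $\omega=J\omega_0$, every $\omega c_{gh}^\circ$ is within $\eta/2$ of an integer. Set
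\[
\epsilon=\epsilon_0\,\omega^{-s}\asymp(d\ell_s)^{-s/2},
\]
where $\epsilon_0\in(0,1)$ is a small constant. Since $s>1$ and $d\ge n^\vartheta$, we have $\epsilon\omega\to0$ and $L/\omega\to0$. Also $\epsilon\le\sqrt L/\omega\le(C_1d)^{-1/2}$.

Choose $\theta>0$ with $\theta|x_{gh}^\top e_2|\le\eta$ for all $g,h$. For $\Theta=0,1$, put
\[
\gamma^\Theta=\gamma^\circ+\Theta\,\theta\epsilon\,e_2,\qquad b^\Theta_{gh}=\Theta\,\theta\,x_{gh}^\top e_2,
\]
and let $\upsilon_{gh}^\Theta\in[-\eta,\eta]$ be congruent to $\omega x_{gh}^\top\gamma^\Theta$ modulo one. Lemma \ref{lem:match} provides $w_\Theta$ and $\mathcal H^\Theta$. Define
\[
F_\Theta(t)=\tfrac12+\lambda\{t+\epsilon\,w_\Theta(\omega t)\}.
\]
Then
\begin{equation}\label{eq:alias}
F_\Theta(\alpha+\beta+x_{gh}^\top\gamma^\Theta)=\tfrac12+\lambda(\alpha+\beta+c_{gh}^\circ)+\lambda\epsilon\,\mathcal H^\Theta_{gh}(\omega\alpha,\omega\beta).
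\end{equation}

Under both hypotheses, draw independent centers $z_i,z_i^*$ uniformly from $[-2R,2R]$. Given these, draw all $\alpha_i$ and $\beta_i$ independently, with densities
\[
B_L(x-z_i)\varrho_{W_i}(\omega x)\qquad\text{and}\qquad B_L(x-z_i^*)\varrho^*_{W_i}(\omega x).
\]
Call the resulting distributions of the network $\Pp_0$ and $\Pp_1$.

We check that they belong to $\mathcal P$. The marginal density of $\alpha_i$ is supported in $[-3R,3R]$. It is at most $3/(8R)$, and it equals $\varrho_{W_i}(\omega x)/(4R)\ge1/(8R)$ on $I$. The same holds for $\beta_i$, so (C3) holds. We have $\lambda/2\le F_\Theta'\le2\lambda$. The derivatives of $F_\Theta$ of orders $2$ to $q$, and the H\"older constant of $F_\Theta^{(q)}$, are at most $C\epsilon\omega^s=C\epsilon_0$. Thus $F_\Theta\in\mathcal D(M)$ for small $\epsilon_0$. Finally, $\lambda|\alpha+\beta+c^\circ_{gh}|\le1/8$ and $\lambda\epsilon B\le1/8$, so \eqref{eq:alias} lies in $[1/4,3/4]$.

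{\it The distance between the hypotheses.} Let $\Pp_\Theta'$ be obtained by replacing each phase $\omega\alpha_i$ in the last term of \eqref{eq:alias} by an independent $U_i\sim\varrho_{W_i}$. Let $\Pp''_\Theta$ be obtained by also replacing each $\omega\beta_j$ by an independent $V_j\sim\varrho^*_{W_j}$.

Given all $\beta_j$ and $z_i$, the rows of $A$ are independent under $\Pp_\Theta$ and $\Pp'_\Theta$, and Lemma \ref{lem:dec} applies to each row. Given all $(\alpha_i,U_i)$ and $z_j^*$, the columns are independent under $\Pp_\Theta'$ and $\Pp_\Theta''$, and the lemma applies to each column. By convexity of the divergence, and since $\omega^2\ge d$,
\[
\max\{\KL(\Pp_\Theta\|\Pp_\Theta'),\ \KL(\Pp_\Theta'\|\Pp_\Theta'')\}\le C_1nd\epsilon^2e^{-L}\le C_1\epsilon_0^2\,\frac n{d^{s-1}}\,e^{-\ell_s}\le C_1\epsilon_0^2 .
\]

Under $\Pp''_0$ and $\Pp''_1$, the degree parameters have the same distribution and are independent of $(U,V)$. Condition on them and apply Lemma \ref{lem:perc}. Because $d\epsilon^2\le d^{1-s}\le n^{-\vartheta(s-1)}$, the choice of $k$ gives $n(d\epsilon^2)^{k+1}\to0$. So the total variation distance between $\Pp_0''$ and $\Pp_1''$ tends to zero.

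By Pinsker's inequality and the triangle inequality, the distance between $\Pp_0$ and $\Pp_1$ is at most $4\sqrt{C_1}\,\epsilon_0+o(1)$. This is below $1/3$ for small $\epsilon_0$. Since $\|\gamma^1-\gamma^0\|=\theta\epsilon\asymp(d\ell_s)^{-s/2}$, Le Cam's bound gives the second term of \eqref{eq:rate}. The larger of the two terms is at least $r_s(n,d)/2$, which completes the proof.
\end{proof}

\section{Proofs of the corollaries}\label{sec:D}

Corollary \ref{cor:rate} follows from Theorems \ref{thm:up} and \ref{thm:low}. In the case $s<2$, note that $\ell_s\asymp\log(e+n/d)\asymp\log n$ when $d\le n^{1-\vartheta}$.

For the other two corollaries, observe that $\mathcal R(n,d)$ is nonincreasing in $d$. Indeed, keeping each edge independently with probability $d'/d$ turns the model with degree $d$ into the model with degree $d'<d$ and the same parameters. Hence, for every $\vartheta'\in(0,1)$, Theorem \ref{thm:low} gives
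\begin{equation}\label{eq:thin}
\mathcal R(n,d)\ge c\,(n^{\vartheta'}\log n)^{-s/2}\qquad\text{for all }1\le d\le n^{\vartheta'}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
Put $x=n/d^{s-1}$, so that
\[
\sqrt{nd}\;r_s(n,d)=1+\sqrt x\,\{\log(e+x)\}^{-s/2}.
\]
If $x$ is bounded, then $s\ge2$ because $d\le n$, and Theorem \ref{thm:up} gives the parametric rate. Otherwise, pass to a subsequence on which $x\to\infty$, and fix $\vartheta'<1/s$. Then $\sqrt{nd}\,\mathcal R(n,d)\to\infty$, by Theorem \ref{thm:low} where $d\ge n^{\vartheta'}$ and by \eqref{eq:thin} where $d<n^{\vartheta'}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
For $\vartheta>0$, the bounds of Theorems \ref{thm:up} and \ref{thm:low} both equal $n^{-\min(1+\vartheta,s\vartheta)/2}$ up to a factor $n^{o(1)}$. For $\vartheta=0$, use Theorem \ref{thm:up} and let $\vartheta'\to0$ in \eqref{eq:thin}. The statement for bounded $d$ is the last bound of Theorem \ref{thm:up}.
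\end{proof}

\end{document}
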